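# RELAXATION WITH FEEDBACK FOR INDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahan showed that relaxation on an indefinite Hermitian system diverges from almost every start if its steps are scheduled in advance. This note determines how much dependence upon the iterates is needed to defeat that conclusion. The matrix is assumed non-singular and irreducible, with unit diagonal and $\nu\ge1$ negative eigenvalues.

When complex factors with $|\omega-1|<1$ are allowed, a matrix is the error operator of finitely many cyclic sweeps if and only if it strictly decreases the quadratic form and has determinant less than 1 in modulus. Consequently relaxation can be steered to the solution from exactly those non-zero errors at which the form is positive. On any compact set of such errors with positive volume, the least possible cost is asymptotically $2\nu$ bits of feedback per binary digit of accuracy.

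For real systems and real factors the same results hold, with an added orientation condition and with $\nu$ bits, provided the steps with $\omega=2$ generate a non-discrete group. When that group is discrete, the description of the error operators always fails.

---

Point relaxation for $Ay=c$, where $A$ is Hermitian with unit diagonal, is the iteration

$$y_{n+1}=y_n+(1+\delta_n)\,q_nq_n^*(c-Ay_n),\qquad |\delta_n|\le d<1 .$$

Each $q_n$ is one of the coordinate vectors $f_1,\dots,f_N$, and each of these recurs at bounded intervals. The factors $\omega_n=1+\delta_n$ may be complex. Write $x=y-y_n$ for the error and $Q(x)=x^*Ax$.

For indefinite $A$, Kahan (1966, section 4) proved that an error in the cone $Q<0$ grows exponentially. He also proved that almost every initial error does so if $q_n$ and $\delta_n$ are fixed beforehand. His conclusion makes an exception for sequences "carefully correlated" with the iterates. We ask which errors such correlation can rescue, and how much of it is required.

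The closest later results concern schedules independent of the iterates. Lee et al. (2019) prove almost sure avoidance of strict saddle points for cyclic coordinate descent on non-linear functions. Chen, Li and Lu (2021) and Chen, Li and Li (2025) treat random coordinates, and Wathen (2024) gives an inertia obstruction for stationary splittings. Other iterations have been studied as control systems, for example by Jordan (2008). I know of no earlier description of all the operators that relaxation can produce, and that description is the main step here. Two restrictions on these operators are classical: $Q$ decreases (Ostrowski, 1954), and the determinant is less than 1 in modulus (Kahan, 1958). With complex factors there turn out to be no others.

Throughout, $A$ is non-singular and irreducible, of order $N\ge2$, with $\nu$ negative eigenvalues. Two cases are treated together.

- In the **complex case**, the vectors and the $\delta_n$ are complex, and we put $m=2\nu$.
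- In the **real case**, $A$, the vectors and the $\delta_n$ are real, and we put $m=\nu$. In sections 1 to 3 we then also assume that the group $\mathcal R$ generated by the reflections $I-2f_jf_j^TA$ is not discrete.

The last assumption holds if some $a_{ij}=\cos\theta$ with $\theta/\pi$ irrational, because two of the reflections then compose to a plane rotation of infinite order. A single rational entry in $(-1,1)$ other than $0$ and $\pm\frac12$ is therefore enough (Niven, 1956).

There are four sections. Section 1 treats the limiting steps with $|\delta_n|=1$, which conserve $Q$. Section 2 uses them to characterize the products of sweeps. Section 3 constructs the feedback rules. Section 4 proves matching lower bounds and shows what goes wrong when $\mathcal R$ is discrete.

The constructions use the eigenvectors of $A$, and no bound in terms of $N$ is claimed for their length. They mark the limits of Kahan's theorem and are not offered as practical solvers.

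## 1.) Relaxation in a Limiting Case

For $Q(v)=1$, put

$$P(v,\delta)=I-(1+\delta)vv^*A .$$

A relaxation step multiplies the error by $P(f_j,\delta)$. The matrix $P(v,\delta)$ multiplies $v$ by $-\delta$ and fixes the vectors $A$-orthogonal to $v$. Hence

$$Q(P(v,\delta)x)=Q(x)-(1-|\delta|^2)|v^*Ax|^2,\qquad \det P(v,\delta)=-\delta . \tag{1}$$

Call $g$ an *isometry* if $g^*Ag=A$. Then

$$P(v,-e^{\tau})=\exp(\tau vv^*A),\qquad gP(v,\delta)g^{-1}=P(gv,\delta). \tag{2}$$

A *frame* is a basis of mutually $A$-orthogonal vectors $u_i$ with $Q(u_i)=\pm1$. A frame of scaled eigenvectors supplies coordinates $x=(t,w,z)$ in which

$$Q(x)=|t|^2+\|w\|^2-\|z\|^2 .$$

Here $t$ is a scalar, $z$ has $\nu$ components, and $w$ may be absent.

The real case needs a notion of orientation. The $\nu$-dimensional subspaces on which $Q$ is negative definite are the graphs $(t,w)=Zz$ with $\|Z\|<1$. Orient all of them by the coordinates $z$. A matrix $T$ which never increases $Q$ maps each such subspace bijectively onto another. Since the set of $Z$ is connected, $T$ either preserves all their orientations or reverses them all. Call $T$ *proper* if it preserves them.

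Products of proper matrices are proper. Properness is locally constant among the matrices which never increase $Q$. In particular $P(v,\delta)$ is proper for $|\delta|\le1$, since $P(v,-1)=I$. In the complex case, or if $\nu=0$, the word "proper" imposes no condition.

Let $G$ be the closure of the group generated by the $P(f_j,\delta)$ with $|\delta|=1$.

> **(A)** *$G$ is the group of all proper isometries.*

Being closed, $G$ is a Lie group. Let $\mathfrak g$ be its Lie algebra. The two cases need different arguments.

**Case 1: complex factors.** Put $E_{ij}=f_if_j^*A$, so that $E_{ij}E_{kl}=a_{jk}E_{il}$. By (2), the complex Lie algebra $\mathfrak h$ spanned by $\mathfrak g$ contains every $E_{jj}$. With $a=a_{ij}$,

$$[E_{ii},E_{jj}]=aE_{ij}-\bar aE_{ji},\qquad [E_{ii},[E_{ii},E_{jj}]]=aE_{ij}+\bar aE_{ji}-2|a|^2E_{ii}.$$

Thus $E_{ij}\in\mathfrak h$ whenever $a_{ij}\ne0$. The identity

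$$[E_{ik},E_{kj}]=E_{ij}-a_{ji}E_{kk}$$

and the irreducibility of $A$ now put every $E_{ij}$ in $\mathfrak h$. So $\mathfrak g$ has real dimension at least $N^2$. The complex isometries form a connected group of that dimension, and (A) follows.

**Case 2: real factors.** The argument is a direct proof of a case of Steinberg's theorem on exterior powers of reflection representations (Bourbaki, 1968, Ch. V, §2, Ex. 3). Compare also Benoist and de la Harpe (2004).

Write $\mathfrak g=\{XA:X\in\mathcal X\}$, where $\mathcal X$ is a space of skew matrices. It is non-zero because $\mathcal R$ is not discrete. With $s_i=P(f_i,1)$, it is invariant under the maps

$$p_iX=\tfrac12(X-s_iXs_i^T).$$

In the notation $u\wedge v=uv^T-vu^T$,

$$p_i(u\wedge v)=(f_i^TAu)\,f_i\wedge v-(f_i^TAv)\,f_i\wedge u . \tag{3}$$

Consequently $p_iX=f_i\wedge u$ with $u=X^TAf_i$. This vector satisfies $f_i^TAu=0$ and $f_j^TAu=(AXA)_{ij}$. Two more uses of (3) give

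$$(p_ip_jp_i-a_{ij}^2p_i)X=(AXA)_{ij}\;f_i\wedge f_j . \tag{4}$$

Let $\mathcal E$ be the set of pairs $\{i,j\}$, $i\ne j$, for which $f_i\wedge f_j\in\mathcal X$. By (4), the injective map $X\mapsto AXA$ sends $\mathcal X$ into the skew matrices supported on $\mathcal E$. Therefore $\dim\mathcal X\le|\mathcal E|$. It follows that $\mathcal X$ is exactly the span of those $f_i\wedge f_j$, and that $\mathcal E$ is not empty.

Suppose $\{i,j\}\in\mathcal E$, $k\notin\{i,j\}$ and $a_{ki}\ne0$. Then $\mathcal X$ contains

$$p_k(f_i\wedge f_j)=a_{ki}\,f_k\wedge f_j-a_{kj}\,f_k\wedge f_i ,$$

so $\{k,j\}\in\mathcal E$. Thus $\mathcal E$ is invariant under every transposition $(i\,k)$ with $a_{ik}\neq0$. These generate all permutations, since $A$ is irreducible. Hence $\mathcal X$ contains all skew matrices, and $G$ contains the identity component of the isometry group.

The components of that group are distinguished by the sign of the determinant and by properness. The reflection $s_1$ lies in the only other proper component. This completes the proof of (A).

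It follows that **$G$ acts transitively on the vectors with $Q=1$.** Indeed, extend two such vectors to frames and map one frame to the other. If the resulting isometry is not proper, reverse one negative vector of the second frame.

## 2.) The Products of Sweeps

A *sweep* is a matrix $P(f_N,\delta_N)\cdots P(f_1,\delta_1)$ with every $|\delta_j|<1$. Let $\mathcal S$ be the set of products of one or more sweeps. Let $\mathcal T$ be the open set of matrices $T$ such that

$$A-T^*AT\ \text{ is positive definite},\qquad |\det T|<1,\qquad T\text{ is proper}.$$

> **(B)** *$\mathcal S=\mathcal T$. Moreover, every invertible member of $\mathcal T$ has a neighbourhood whose members can all be obtained with the same number of sweeps and with a common bound $|\delta_n|\le d<1$.*

The inclusion $\mathcal S\subset\mathcal T$ is the classical part, and follows from (1). For strictness, observe that if a sweep leaves $Q(x)$ unchanged, then none of its steps moves $x$. Then $f_j^*Ax=0$ for all $j$, so $x=0$.

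For the converse, note first that $\mathcal T$ is invariant under multiplication by $G$ on either side. Also, given any frame, let $D_\varepsilon$ multiply its positive vectors by $1-\varepsilon$ and its negative vectors by $1+\varepsilon^2$. Then $D_\varepsilon\in\mathcal T$ for all small $\varepsilon>0$, and $D_\varepsilon\to I$ as $\varepsilon\to0$. The rest of the proof has three steps.

**The first step is approximation.** We show that the closure $\overline{\mathcal S}$ contains $\mathcal T$.

This closure is closed under multiplication. It contains each $P(f_j,\delta)$ with $|\delta|\le1$, because the other parameters of a sweep may tend to $-1$. So it contains $G$. By transitivity and (2), it also contains

$$\exp(-\tau vv^*A)\qquad\text{whenever } Q(v)>0,\ \tau\ge0 . \tag{5}$$

Let $T\in\mathcal T$ be invertible, and put $H=T^*AT$. Since $A-H$ is positive definite, $A$ and $H$ can be diagonalized by one congruence. Thus there is a frame $u_1,\dots,u_N$ in which $H$ is diagonal, with entries $h_i<Q(u_i)$.

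The $\nu$ negative vectors of the frame have $h_i<-1$. As $H$ has the same inertia as $A$, the positive vectors have $0<h_i<1$. Define

$$\xi_i=\tfrac12\bigl|\log|h_i|\bigr|,\qquad X=\sum_i\xi_iu_iu_i^*,\qquad R=\exp(-XA).$$

Then $Ru_i=|h_i|^{1/2}u_i$, so $R^*AR=H$ and $g=TR^{-1}$ is an isometry. The path $g\exp(-\tau XA)$, $0\le\tau\le1$, joins $g$ to $T$ through matrices which never increase $Q$. Hence $g$ is proper, and $g\in G$. (This is the polar factorization of Potapov (1955); see also Ol'shanskii (1981).)

Some of the $u_i$ may be negative, so that (5) does not apply to them. The determinant condition removes this difficulty. For each choice of signs $\sigma_i=\pm1$, put $v_\sigma=\sum_i\sigma_i\sqrt{\xi_i}\,u_i$. Then

$$X=2^{-N}\sum_\sigma v_\sigma v_\sigma^*,\qquad Q(v_\sigma)=\operatorname{tr}(XA)=-\log|\det T|>0 .$$

By the Lie product formula, $R$ is a limit of products of matrices (5). Therefore $T=gR\in\overline{\mathcal S}$. The invertible matrices are dense in $\mathcal T$, so $\mathcal T\subset\overline{\mathcal S}$.

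**The second step makes the factorization exact for invertible $T$.** The passage from density to exactness is a familiar device of control theory (compare Jurdjevic and Sussmann, 1972).

Let $\Phi_k$ be the product of $k$ sweeps, regarded as a polynomial in $kN$ unrestricted complex parameters. The Zariski closures of the images of the $\Phi_k$ are irreducible varieties. They increase with $k$, because $\Phi_1(-1,\dots,-1)=I$. By dimension they are eventually constant.

The final variety contains $\overline{\mathcal S}$, and hence the non-empty open set $\mathcal T$ of real or complex matrices. So it is the whole matrix space. For some $k$, therefore, the $N^2$ entries of $\Phi_k$ are algebraically independent. By the Jacobian criterion, the derivative of $\Phi_k$ has rank $N^2$ on a dense open set of parameters. This holds for real as well as complex parameters.

Choose such a parameter point near $(-1,\dots,-1)$ with all $|\delta_n|<1$. A small neighbourhood of it is mapped onto an open set $\mathcal U\subset\mathcal S$ of invertible matrices, all obtained with $k$ sweeps and a common $d<1$.

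Given an invertible $T\in\mathcal T$, take $\mathcal U$ so close to $I$ that $T\mathcal U^{-1}\subset\mathcal T$. By the first step, this open set contains some $S\in\mathcal S$. Then

$$T\in S\,\mathcal U\subset\mathcal S ,$$

and $S\,\mathcal U$ is the neighbourhood promised in (B).

**The third step treats singular $T\in\mathcal T$**, by induction on the nullity. Take $v\ne0$ with $Tv=0$. Then $Q(v)>Q(Tv)=0$, so we may suppose $Q(v)=1$. Choose $u$ outside the range of $T$, so small that

$$T'=T+uv^*A\in\mathcal T .$$

The nullity of $T'$ is one less than that of $T$, and $T=T'P(v,0)$.

Choose $g\in G$ with $gv=f_1$. Form $D_\varepsilon$ in a frame containing $v$, and put $F=gD_\varepsilon$. For small $\varepsilon>0$ both $F$ and $T'F^{-1}$ lie in $\mathcal T$. Since $D_\varepsilon$ commutes with $P(v,0)$,

$$P(v,0)=F^{-1}P(f_1,0)F .$$

Complete $P(f_1,0)$ to a sweep $BP(f_1,0)$, with the remaining parameters so near $-1$ that $B$ is invertible and $T'F^{-1}B^{-1}\in\mathcal T$. Now

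$$T=(T'F^{-1}B^{-1})\cdot BP(f_1,0)\cdot F .$$

The first factor lies in $\mathcal S$ by induction, the second is a sweep, and the third lies in $\mathcal S$ by the second step. This proves (B).

When $A$ is positive definite, the conditions on determinant and orientation are automatic. Then every strict contraction in the energy norm, including the zero matrix, is a product of sweeps. With real factors this applies, for example, to the five-point Dirichlet Laplacian on a connected grid, whose non-zero off-diagonal entries are $-\frac14$.

## 3.) Steering an Indefinite System

Now let $\nu\ge1$. A *schedule* is a finite list of steps; its length is part of it. A schedule is *cyclic* if it consists of sweeps. Let $K$ be any compact subset of the cone $Q>0$.

> **(C)** *There are $d<1$, $k$ and $C$, depending on $A$ and $K$, with the following properties.*
>
> *(i) Each $x\in K$ is reduced to zero by some schedule of at most $k$ sweeps with $|\delta_n|\le d$.*
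>
> *(ii) For every $0<\varepsilon\le1$ there is a list of at most $C\varepsilon^{-m}$ schedules, obeying the same bounds, such that each $x\in K$ is reduced to norm at most $\varepsilon$ by one of them.*

Fix $x_0\in K$. Choose $g\in G$ carrying $x_0$ onto the $t$-axis, and let $F$ be $g$ followed by a small damping matrix $D_{\varepsilon_0}$ in the coordinate frame. Then $F$ is an invertible member of $\mathcal T$, and $Fx_0$ lies on the $t$-axis. Define

$$H_b(t,w,z)=(t,w,z-tb),\qquad E(t,w,z)=(0,0,2z).$$

The matrix $E$ belongs to $\mathcal T$. By (B), there is $\beta>0$ such that the matrices $EH_bF$ with $\|b\|\le\beta$ are obtained with a common number of sweeps and a common $d<1$.

For $x$ in a small bounded neighbourhood of $x_0$, the vector $Fx=(t,w,z)$ has $t\ne0$ and $\|z/t\|<\beta$. Moreover

$$EH_bFx=\bigl(0,\,0,\,2t(z/t-b)\bigr).$$

The choice $b=z/t$ gives zero. The ball $\|b\|\le\beta$ has real dimension $m$, so a net of $O(\varepsilon^{-m})$ values of $b$ gives accuracy $\varepsilon$. Finitely many of these neighbourhoods cover $K$, which proves (C).

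To name a schedule in this list takes at most $m\log_2(1/\varepsilon)+O(1)$ bits. Nearly the same rate can be reached by a fixed rule which reads one bit at a time from the residual $r=Ax$.

> **(D)** *Let $2^{-1/m}<\rho<1$. There are two cyclic schedules $T_+,T_-$, a Hermitian form $\phi$, and finitely many cyclic opening schedules with the following property. Given $x\in K$, apply a suitable opening schedule. Then repeatedly apply $T_+$ if the current residual has $\phi(r)\ge0$, and $T_-$ otherwise. After $n$ such stages the error is $O(\rho^n)$.*

Only finitely many schedules occur here, so the whole iteration satisfies Kahan's hypotheses on the order and size of the steps.

To prove (D), let

$$U(z_1,\dots,z_\nu)=(z_2,\dots,z_\nu,\gamma z_1),$$

where $\gamma=(-1)^{\nu-1}$ in the real case and $\gamma=-\sqrt{-1}$ in the complex case. In the real case $\det U=1$.

Let $\zeta_1,\dots,\zeta_m$ be the real coordinates of $z/t$; in the complex case list the real parts first and then the imaginary parts. In both cases $U$ acts on them by

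$$(\zeta_1,\dots,\zeta_m)\mapsto(\zeta_2,\dots,\zeta_m,\pm\zeta_1).$$

Put $\Lambda=2^{1/m}$. Choose $\mu>1$ so near 1 that $\rho\mu^\nu<1$ and $\lambda=\mu/\rho<\Lambda$. With $e_1=(1,0,\dots,0)^T$, define

$$T_\pm(t,w,z)=\bigl(\rho t,\ 0,\ \mu U(z\mp\tfrac12\eta t e_1)\bigr).$$

At $\eta=0$ these matrices belong to the open set $\mathcal T$. Fix $\eta>0$ so small that they still do. By (B) they are produced by cyclic schedules.

Let $\phi=\operatorname{Re}(\bar t z_1)$. This is a Hermitian form in $x$, hence in $r$, and it has the sign of $\zeta_1$. Consider the cone

$$\mathcal C:\qquad t\ne0,\qquad \|w\|\le|t|,\qquad |\zeta_j|\le\eta\Lambda^{1-j}\quad(1\le j\le m).$$

One stage applied to a point of $\mathcal C$ gives $t'=\rho t$, $w'=0$ and

$$|\zeta_j'|=\lambda|\zeta_{j+1}|\le\lambda\eta\Lambda^{-j}\quad(j<m),$$

$$|\zeta_m'|=\lambda\bigl|\,|\zeta_1|-\tfrac12\eta\,\bigr|\le\tfrac12\lambda\eta=\lambda\eta\Lambda^{-m}.$$

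Since $\lambda<\Lambda$, the new point is interior to $\mathcal C$. On $\mathcal C$ the norm is comparable with $|t|$, so the error is $O(\rho^n)$. Finally, each matrix $F$ from the proof of (C) maps a neighbourhood of its $x_0$ into $\mathcal C$. Finitely many of them serve as opening schedules, and (D) is proved.

These inequalities leave a fixed margin. Convergence therefore survives perturbations of the iterates, and of the residual used in the sign test, provided they are small enough relative to the current error. Kahan's exceptional hyperplane has no such tolerance.

In the real case the margin also lets all the feedback be moved into the order of the steps. Repeating one step $k$ times replaces $-\delta$ by $(-\delta)^k$, and these powers become dense in $[-1,1]$ as $\delta\to1$. So any constant $\omega$ close enough to 2 can imitate the finitely many schedules in (D) well enough to retain convergence from $K$.

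The bound $d$ obtained so far depends upon $K$. The next statement says how.

> **(E)** *There is $C_0$, depending only on $A$, such that for every $0\le d<1$, each $x$ with*
> $$Q(x)\ge C_0(1-d)\|x\|^2$$
> *is reduced to zero by finitely many sweeps with $|\delta_n|\le d$.*

First let $x=(t,w,z)$ be a unit vector with $Q(x)=0$, and put $\tilde x=(t,w,-z)$. The map which multiplies $x$ by $e^{-\tau}$, multiplies $\tilde x$ by $e^\tau$, and fixes their $A$-orthogonal complement is a proper isometry for every real $\tau$. By (A), some finite product $g$ of steps with $|\delta_n|=1$ therefore has $\|gx\|<\frac13$. Inserting steps with $\delta_n=-1$ puts this product in cyclic order.

By compactness, finitely many such products serve all unit vectors with $0\le Q\le\kappa$, for some $\kappa>0$. Multiply all their parameters $\delta_n$ by $d$. This changes the products by $O(1-d)$. Hence there are $d_0<1$ and $C_1>0$ such that, if $d\ge d_0$ and $0\le Q(x)\le\kappa\|x\|^2$, some cyclic schedule gives an $x'$ with

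$$\|x'\|\le\tfrac12\|x\|,\qquad Q(x')\ge Q(x)-C_1(1-d)\|x\|^2 .$$

If also $x\neq0$ and $Q(x)\ge2C_1(1-d)\|x\|^2$, the ratio $Q(x)/\|x\|^2$ is at least doubled. After finitely many repetitions it exceeds $\kappa$.

Now (C), applied to the unit vectors with $Q\ge\kappa$, finishes the reduction with some bound $d_1<1$. Choose $C_0\ge2C_1$ so large that $C_0(1-d)>\|A\|$ whenever $d<\max(d_0,d_1)$. For those $d$ the assertion concerns only $x=0$. This proves (E).

## 4.) Lower Bounds and Exceptions

We now show that the orders in (C) and (E), and the threshold in (D), cannot be improved. The next two statements require $\nu\ge1$, but neither irreducibility nor any assumption about $\mathcal R$.

> **(F)** *There is $c_0>0$, depending only on $A$, such that cyclic relaxation with $|\delta_n|\le d<1$ can converge from $x$ only if*
> $$Q(x)\ge c_0(1-d)\|x\|^2 .$$

This is Kahan's estimate with the dependence on $d$ retained. Let $b_j$ be the residual component used at step $j$ of the first sweep. Then

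$$(Ax)_j=b_j+\sum_{i<j}a_{ji}(1+\delta_i)b_i ,$$

so $\|b\|^2\ge c_0\|x\|^2$ with $c_0$ independent of the parameters. By (1), the sweep lowers $Q$ by at least $(1-d^2)\|b\|^2$. A convergent iteration never makes $Q$ negative, and (F) follows.

By (E) and (F), the non-zero errors from which cyclic relaxation can converge, for some $d<1$, are exactly those with $Q>0$. For a given $d$ near 1, the part of this cone which is lost is a boundary layer of thickness proportional to $1-d$.

> **(G)** *Take any $M$ schedules, of any lengths, in any orders, with $|\delta_n|\le1$. The points of the unit ball which at least one of them reduces to norm at most $\varepsilon$ occupy a volume at most $C_2M\varepsilon^m$, where $C_2$ depends only on $A$.*

Let $V$ be the span of the negative eigenvectors, and let $-\alpha$ be the negative eigenvalue nearest zero. Suppose that one schedule $T$ succeeds for both $x$ and $x'$, and that $x-x'\in V$. By (1),

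$$\alpha\|x-x'\|^2\le-Q(x-x')\le-Q(Tx-Tx')\le4\|A\|\varepsilon^2 .$$

So the points served by $T$ meet each translate of $V$ in a set of diameter at most $2\varepsilon\sqrt{\|A\|/\alpha}$. Since $V$ has real dimension $m$, Fubini's theorem gives (G).

If the set $K$ in (C) has positive volume, the least number of schedules serving it therefore lies between two positive multiples of $\varepsilon^{-m}$. The information required is

$$m\log_2(1/\varepsilon)+O(1)\quad\text{bits}.$$

Next consider any rule which chooses, at each stage, one of two schedules. The pair may depend on the earlier choices, and the choice may depend on the iterates in any way. At most $2^n$ products can occur in $n$ stages. By (G), for each constant $C$ the starts in the unit ball whose errors are at most $C\rho^n$ at every stage $n$ have outer measure at most

$$\inf_n\ C_2\,2^n(C\rho^n)^m .$$

This vanishes when $\rho<2^{-1/m}$. Taking countably many constants and balls, we find that such a rate is possible only on a set of measure zero. Thus the threshold in (D) is sharp.

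Counting volumes in this way, and halving coordinates in turn as in (D), are the methods of the data-rate theorems of control theory (Tatikonda and Mitter, 2004; Nair and Evans, 2004). There the unstable multipliers are prescribed and enter the answer. Here (B) allows them to be brought arbitrarily near 1, which is why only the inertia of $A$ remains.

It remains to examine the hypothesis made in the real case.

> **(H)** *For real $A$ and real factors, if $\mathcal R$ is discrete then $\mathcal S\ne\mathcal T$.*

Let $T\in\mathcal S$. Split each step with $\delta>0$ as $P(f_j,1)P(f_j,-\delta)$, and move all the reflections to the left by (2). This gives $T=hM_n$ with $h\in\mathcal R$, where $M_0=I$ and

$$M_k=(I-\tau_kv_kv_k^TA)M_{k-1},\qquad Q(v_k)=1,\qquad 0<\tau_k\le1 .$$

Put $b_k=M_{k-1}^TAv_k$. By (1),

$$\theta\equiv\operatorname{tr}(A-T^TAT)=\sum_k\tau_k(2-\tau_k)\|b_k\|^2\ge\sum_k\tau_k\|b_k\|^2 .$$

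As long as $\|M_{k-1}-I\|\le\frac12$, we have

$$\|M_k-M_{k-1}\|=\tau_k\|v_k\|\,\|b_k\|\le2\|A^{-1}\|\,\tau_k\|b_k\|^2 .$$

If $4\|A^{-1}\|\theta\le1$, induction therefore gives $\|M_n-I\|\le2\|A^{-1}\|\theta$.

Now let members of $\mathcal S$ tend to an isometry $g$. Then $\theta\to0$, so the corresponding $h$ tend to $g$. A discrete subgroup is closed, so $g\in\mathcal R$. On the other hand, every proper isometry $g$ is the limit of the matrices $gD_\varepsilon\in\mathcal T$, and for $N\ge2$ the proper isometries do not form a discrete group. This proves (H).

With real factors, then, (B) holds if and only if $\mathcal R$ is not discrete. The one-dimensional Dirichlet Laplacian is an exception, since its reflections generate a finite symmetric group.

The steering results can fail too. Take

$$A=\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix},\qquad A^{-1}=\tfrac19A .$$

The residual $r=(1,0,0)^T$ has $Q=\frac19$. So an open set of residuals with all components positive has $Q>0$. By (C), complex factors reduce each of them to zero. Real factors in $[0,2]$ cannot, in any order, as the classical argument for the Tits cone (Bourbaki, 1968) shows.

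Reflection $j$ replaces $r_j$ by $-r_j$ and adds $4r_j$ to the other two components. Start from a positive residual and apply reflections, never the same one twice running. Just before reflection $j$ we have $r_j>0$ and $r_j+r_k>0$ for $k\ne j$. This is true at the start, and it persists because the two new components $r_k+4r_j$ exceed $3r_j$. Each reflection therefore increases the sum of the components, by $6r_j$.

Every element of $\mathcal R$ is a product of this kind, and every real relaxation step is a convex combination of the identity and a reflection. Hence the sum of the residual's components never falls below its initial positive value, and convergence is impossible.

For a general real matrix with discrete $\mathcal R$, the bounds (F) and (G) still hold. The exact set of errors which can be rescued, and the least feedback needed, are not determined here.

## REFERENCES

Y. Benoist and P. de la Harpe (2004) "Adhérence de Zariski des groupes de Coxeter", Compositio Math. 140 p. 1357-1366.

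N. Bourbaki (1968) "Groupes et algèbres de Lie", Ch. IV-VI, Paris.

Z. Chen, Y. Li and Z. Li (2025) "Randomized Coordinate Gradient Descent Almost Surely Escapes Strict Saddle Points", arXiv:2508.07535.

Z. Chen, Y. Li and J. Lu (2021) "On the Global Convergence of Randomized Coordinate Gradient Descent for Non-Convex Optimization", arXiv:2101.01323.

J. Jordan (2008) "Reachable Sets of Numerical Iteration Schemes: A System Semigroup Approach", Thesis, University of Würzburg.

V. Jurdjevic and H. J. Sussmann (1972) "Control Systems on Lie Groups", J. Differential Equations 12 p. 313-329.

W. Kahan (1958) "Gauss-Seidel Methods for Solving Large Systems of Linear Equations", Thesis, University of Toronto.

W. Kahan (1966) "Relaxation Methods for Semi-Definite Systems", Technical Report CS45, Stanford University.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht (2019) "First-Order Methods Almost Always Avoid Strict Saddle Points", Math. Programming 176 p. 311-337.

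G. N. Nair and R. J. Evans (2004) "Stabilizability of Stochastic Linear Systems with Finite Feedback Data Rates", SIAM J. Control Optim. 43 p. 413-436.

I. Niven (1956) "Irrational Numbers", Carus Mathematical Monographs 11.

G. I. Ol'shanskii (1981) "Invariant Cones in Lie Algebras, Lie Semigroups, and the Holomorphic Discrete Series", Functional Anal. Appl. 15 p. 275-285.

A. M. Ostrowski (1954) "On the Linear Iteration Procedures for Symmetric Matrices", Rend. Mat. e Appl. 14 p. 140-163.

V. P. Potapov (1955) "The Multiplicative Structure of J-Contractive Matrix Functions", Trudy Moskov. Mat. Obshch. 4 p. 125-236.

S. Tatikonda and S. Mitter (2004) "Control under Communication Constraints", IEEE Trans. Automatic Control 49 p. 1056-1068.

A. Wathen (2024) "A Note on Indefinite Matrix Splitting and Preconditioning", arXiv:2412.01554.
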